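# Waiting time, selection bias and covariate balance in high-dimensional sequential experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2018) introduce sequential rerandomization and close by asking how covariate imbalance, group size, randomness and computation should be traded against one another. We answer this question to first order in high dimension. Suppose that $N$ units arrive with $p$ independent and identically distributed covariates each, and that every unit must be assigned within $D$ further arrivals, where $p\to\infty$, $N/p\to\infty$ and $D/p\to\alpha$. For normal or bounded covariates, our key result, Theorem 2, shows that the smallest expected Mahalanobis distance among all designs free of selection bias is
$$p\,\{1-(2\alpha/\pi)^{1/2}\}_+^2+o(p).$$
Such a design can therefore remove almost all imbalance exactly when the permitted wait reaches $\pi/2$ arrivals per covariate. A polynomial-time design with overlapping groups comes arbitrarily close to this limit. For normal covariates we also find the exact trade-off when selection bias is allowed. We show that sequential rerandomization, with groups of size proportional to $p$ and subexponentially many draws, does no better in this trade-off than a design in which nobody waits.

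## 1. Introduction

A sequential design can reduce covariate imbalance in two ways. It can steer new assignments against the imbalance already accumulated, which makes them predictable and exposes the trial to selection bias (Blackwell & Hodges, 1957; Efron, 1971). Alternatively, it can keep participants waiting and balance them against each other. Sequential rerandomization (Zhou et al., 2018), which extends the procedure of Morgan & Rubin (2012) to units enrolled in groups, uses both. Its authors conjecture that with small groups good balance must be paid for in selection bias, and they leave the optimal procedure open.

The case without waiting is the better understood. Atkinson (2002) compares biased coins by loss and selection bias. For fixed $p$, Zhang (2019) constructs efficient designs whose proportion of correctly guessed assignments tends to one half. Tao & Zhang (2026) show that biased coins achieve an expected Mahalanobis distance of $o(p)$ when $p=o(N)$. Fiedler et al. (2026) find the exact limit of immediate online balancing when $N$ is proportional to $p$, with no constraint on predictability. When individual waits are unrestricted, the cube method (Deville & Tillé, 2004; Chauvet & Tillé, 2006) and the Gram–Schmidt walk (Harshaw et al., 2024) give excellent balance. We know of no result that determines what a given deadline is worth.

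Theorem 2 determines this exactly for many independent covariates. Its lower bound covers every design, whatever its computational cost. The matching design, which we call overlapping randomization, needs one semidefinite programme and one random draw per group. For normal covariates, Theorem 3 adds selection bias and gives the frontier
$$
\{E(M)\}^{1/2}+\Big(\frac{2D}{\pi}\Big)^{1/2}+B\Big\{\frac{\log (N/p)}{N}\Big\}^{1/2}\ \ge\ \{1-o(1)\}\,p^{1/2}. \tag{1}
$$
Here $M$ is the Mahalanobis distance and $B$ is the expected excess of correct over incorrect guesses. Every division of the right-hand side among the three terms can be approached. In this regime, (1) proves the conjecture of Zhou et al. (2018) in a quantitative form.

Section 2 describes the setting and the design, and Section 3 gives the main results. Section 4 compares the design with sequential rerandomization, and Section 5 discusses the scope of the work. All proofs are in Appendix A.

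## 2. Overlapping randomization

Unit $i=1,\dots,N$ arrives at time $i$ with covariates $X_i\in\mathbb R^p$. It receives $T_i=1$ for treatment or $T_i=-1$ for control. The covariates are standardized by their known mean and covariance, and imbalance is measured by
$$M=N^{-1}\Big\|\sum_{i=1}^N T_iX_i\Big\|^2 .$$
With equal arms, this is the usual Mahalanobis distance computed with the population covariance. Independent fair coins give $E(M)=p$.

**Condition 1.** The covariate entries are independent draws from a fixed law with mean 0 and variance 1, which is either normal or bounded.

Standardized binary covariates are included. All limits refer to the regime
$$p\to\infty,\qquad N/p\to\infty,\qquad D/p\to\alpha\in[0,\infty). \tag{2}$$

Let $\mathcal F_t$ be generated by the record of the trial at time $t$. The record contains $X_1,\dots,X_t$ and the assignments announced so far. It may contain other random variables, provided that $X_t$ is independent of $\mathcal F_{t-1}$. A design has *delay* $D$ if each $T_i$ is $\mathcal F_{\min(i+D,N)}$-measurable. Biased coins have delay 0, and sequential rerandomization with groups of size $m$ has delay $m-1$.

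The predictability of unit $i$ at enrolment and the total *selection bias* are
$$b_i=E(T_i\mid \mathcal F_{i-1},X_i),\qquad B=\sum_{i=1}^N E|b_i| .$$
This is the index of Blackwell & Hodges (1957): a recruiter who always guesses the likelier arm expects $(N+B)/2$ correct guesses. A recruiter who can shift a participant's prognosis by one standard deviation according to the guess biases the estimated effect by about $B/N^{1/2}$ standard errors. A design is *free of selection bias* if $B=0$.

Overlapping randomization has three parameters: a group size $m$, a number of rounds $J$, and a constant $K\ge1$. Divide the arrivals into consecutive groups of size $m$. When group $r$ is complete, hold round $r$ among the units of groups $r-J+1,\dots,r$. After the last arrival, hold the remaining rounds at once. Each unit carries a score $Z_i$, initially zero. With $\phi$ and $\Phi$ the standard normal density and distribution function, a round has three steps.

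1. For a unit with $a$ rounds left, including this one, set $\sigma_i=2a^{-1/2}\phi(a^{-1/2}Z_i)$, which lies in $[0,1]$.
2. Let $X$ have the covariates of the participating units as its columns, and let $\Lambda=\operatorname{diag}(\sigma)$. Find a matrix $C$ attaining
$$v_K(\sigma)=\min\{\operatorname{tr}(X\Lambda C\Lambda X^\top):\ 0\preceq C\preceq KI,\ C_{ii}=1\text{ for all }i\}. \tag{3}$$
3. Draw $\zeta\sim\mathcal N(0,C)$ and add $\zeta_i$ to $Z_i$. A unit that has now completed $J$ rounds receives $T_i=\operatorname{sign}(Z_i)$.

The delay is less than $Jm$. An error of $o(p^2)$ in the objective of (3) affects none of our results, so the design runs in polynomial time.

Several ingredients are borrowed. Taking signs of correlated normal variables is the rounding of Goemans & Williamson (1995), which Guo et al. (2025) use for experimental design and Eldan & Naor (2019) recast as a diffusion. Walks guided by semidefinite programmes are due to Bansal (2010), and a spectral constraint like that in (3) appears in Bansal & Garg (2017). Small steps near a spectral edge drive the algorithms of Montanari (2019) and Subag (2021).

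## 3. Properties of overlapping randomization

### 3·1. Treatment effect estimation under adaptive recruitment

Let $y_i(1)$ and $y_i(0)$ be the potential outcomes, and let $Y_i$ be the observed one. Put
$$\tau=N^{-1}\sum_i\{y_i(1)-y_i(0)\},\qquad \hat\tau=2N^{-1}\sum_iT_iY_i .$$
Our first result needs neither Condition 1 nor (2).

**Proposition 1.** *Suppose that $X_i$ and square-integrable $y_i(0),y_i(1)$ are chosen at the arrival of unit $i$, with knowledge of the entire past, including all scores. Under overlapping randomization, $T_i$ is a fair coin given all this information, so $B=0$. Moreover,*
$$E(\hat\tau-\tau)=0,\qquad E(\hat\tau-\tau)^2\le KN^{-2}\sum_iE\{y_i(1)+y_i(0)\}^2 .$$

*Proof.* See Appendix A·1.

Independent coins satisfy this bound with equality and $K=1$. Thus $K$ limits the vulnerability to accidental bias in the sense of Efron (1971).

### 3·2. Asymptotic optimality for the expected Mahalanobis distance

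We first bound the cost of one round. The bound must be uniform in $\sigma$, because the scores depend on the covariates.

**Lemma 1.** *Fix $A\ge1$ and $\epsilon>0$. Let $X$ be a $p\times n$ matrix satisfying Condition 1, with $n\le Ap$. There is a constant $K$ such that, for all large $p$,*
$$E\sup_{\sigma\in[0,1]^n}\big\{v_K(\sigma)-(p^{1/2}\|\sigma\|_2-\|\sigma\|_1)_+^2\big\}\le\epsilon p^2 .$$

*Proof.* See Appendix A·2.

**Theorem 1.** *Assume Condition 1 and (2) with $\alpha>0$. Overlapping randomization with $m=\lfloor D/J\rfloor$ satisfies*
$$\limsup_{K\to\infty}\ \limsup_{p\to\infty}\frac{E(M)}p\le\Big\{\lambda_J^{1/2}-\Big(\frac{2\alpha}\pi\Big)^{1/2}\Big\}_+^2+1-\lambda_J,$$
*where $\lambda_J=(2/\pi)\sum_{j=0}^{J-1}(J^2-j^2)^{-1/2}$ tends to 1 as $J\to\infty$.*

*Proof.* See Appendix A·3.

For the converse we need a version of the inequality of Gordon (1988) for matrices with several columns. A general asymptotic inequality of this kind was recently obtained in arXiv:2612.20278, through nested Gibbs measures and the Ghirlanda–Guerra identities. We claim no novelty for the next lemma, and prove the form we need by the same devices. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

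**Lemma 2.** *Fix $k$ and $A$, and let $k\le n\le Ap$. Let $X$ be a $p\times n$ matrix satisfying Condition 1, and let $H$ be an $n\times k$ standard normal matrix. Let $\mathcal U$ be a nonrandom set of $n\times k$ matrices with entries in $[-A,A]$. Suppose that $E\sup_{U\in\mathcal U}\langle H\Theta,U\rangle\le\omega$ for every $k\times k$ matrix $\Theta$ with $\|\Theta\|_F=1$. Then, uniformly in $\mathcal U$,*
$$E\sup_{U\in\mathcal U}\big\{(p^{1/2}\|U\|_F-\omega)_+^2-\|XU\|_F^2\big\}\le o(p^2).$$

*Proof.* See Appendix A·4.

Lemma 2 concerns a static problem. To apply it to a sequential design, we sample a finite tree of possible futures of the trial and use one column for each node. The deadline then bounds $\omega$.

**Lemma 3.** *Assume Condition 1. Fix integers $J$ and $L$, let $m/p$ tend to a positive finite limit, and put $D=Jm$ and $n=Lm$. For a design with delay $D$, let $W=\sum_{i\le n}(T_i-b_i)X_i$. Uniformly over such designs,*
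$$(E\|W\|^2)^{1/2}\ge\Big\{p\Big(n-\sum_{i\le n}E|b_i|\Big)\Big\}^{1/2}-(nD)^{1/2}\{(2/\pi)^{1/2}+2J^{-1/2}\}-o(p).$$
*For normal covariates, $W$ may be replaced by its projection on any fixed hyperplane through the origin.*

*Proof.* See Appendix A·5.

Define $\rho(\alpha)=\{1-(2\alpha/\pi)^{1/2}\}_+$.

**Theorem 2.** *Under Condition 1 and (2),*
$$\inf\{E(M)/p:\ \text{designs with delay }D\text{ and }B=0\}\ \longrightarrow\ \rho(\alpha)^2 .$$
*For $\alpha>0$, overlapping randomization comes within any $\epsilon>0$ of this limit, with $J$ and $K$ not depending on $p$ or $N$.*

*Proof.* See Appendix A·6.

**Corollary 1.** *Under Condition 1 and (2), designs with $B=0$ and $E(M)=o(p)$ exist if and only if $\alpha\ge\pi/2$.*

*Remark 1.* The constant can be read from Lemma 1. The conditional mean of $T_i$ must travel from 0 to $\pm1$, so its squared steps have expected sum one. This fixes the term $p^{1/2}\|\sigma\|_2$. With one round per arrival, the expected sum of the step sizes is the covariance between $T_i$ and a score distributed as $\mathcal N(0,D)$. That covariance is at most $E|\mathcal N(0,D)|=(2D/\pi)^{1/2}$, with equality when $T_i$ is the sign of the score.

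### 3·3. Trading delay against selection bias

We now allow $B>0$. Normalize imbalance and selection bias as
$$\mu=\{E(M)/p\}^{1/2},\qquad \beta=B\,\{\log(N/p)/(Np)\}^{1/2}.$$

**Theorem 3.** *Assume standard normal covariates and (2).*

*(i) Every sequence of designs with delay $D$ satisfies $\liminf(\mu+\beta)\ge\rho(\alpha)$.*

*(ii) For every $\gamma\in[0,1]$ and $\epsilon>0$, there are polynomial-time designs with delay $D$ such that*
$$\limsup\mu\le(1-\gamma)\rho(\alpha)+\epsilon,\qquad \limsup\beta\le\gamma\rho(\alpha)+\epsilon .$$

*Proof.* See Appendix A·7.

Part (i) is inequality (1). If $\alpha<\pi/2$, any design with $E(M)=o(p)$ has
$$B/N^{1/2}\ge\{\rho(\alpha)-o(1)\}\{p/\log(N/p)\}^{1/2}.$$
The bias available to a recruiter, measured in standard errors, then diverges whenever $\log N=o(p)$. This holds even if the proportion of correct guesses tends to one half.

## 4. Comparing overlapping randomization with sequential rerandomization

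Call a design *grouped* if it divides the arrivals into consecutive groups of size $m$ and assigns each group before the next begins to arrive. Sequential rerandomization is grouped. It also chooses each group's assignment from candidates that are drawn independently of the group's covariates.

For $\gamma\ge0$, let $\nu(\gamma)\in(0,1]$ solve $\nu-1-\log\nu=2\gamma$.

**Theorem 4.** *Assume standard normal covariates, $p\to\infty$, $N/p\to\infty$ and $m/p\to\alpha\in(0,\infty)$.*

*(i) Every sequence of grouped designs satisfies $\liminf(\mu+\beta)\ge\nu(\alpha\log2)^{1/2}>0$.*

*(ii) Suppose also that each group's assignment is chosen, by any rule, from candidates drawn independently of its covariates. If the expected number of draws given the past is at most $e^{\gamma p}$, then $\liminf(\mu+\beta)\ge\nu(\gamma)^{1/2}$. In particular, $e^{o(p)}$ draws give $\liminf(\mu+\beta)\ge1$.*

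*Proof.* See Appendix A·8.

At $\alpha=\pi/2$, a grouped design free of selection bias retains more than 4% of the imbalance of independent coins, even with unlimited computation. Overlapping randomization with the same deadline can retain an arbitrarily small fraction. The gain from overlap resembles the gain from spatial coupling in coding theory (Kudekar et al., 2011).

By Theorem 3 with $\alpha=0$, the whole line $\mu+\beta=1$ can be approached with no delay. In the regime of Theorem 4, sequential rerandomization with subexponentially many draws therefore gains nothing, to first order, from keeping its participants waiting.

## 5. Discussion

### 5·1. Scope of the results

Our theorems are first-order statements as $p\to\infty$. They do not give the rate at which $E(M)/p$ can vanish when $\alpha\ge\pi/2$. Nor do they cover the regime of Zhou et al. (2018), in which $p$ and the number of groups are fixed. The covariates must be independent after a known affine transformation, and Theorems 3 and 4 also require normality. Overlapping randomization does not force equal arms, although Proposition 1 gives $E(\sum_iT_i)^2\le KN$.

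### 5·2. Other constraints on waiting

We have constrained the longest wait. The streaming cube method leaves at most $p$ units undecided between arrivals, so its average wait is at most $p$. It achieves $E(M)=o(p)$ with $B=0$, but it has no deadline. Corollary 1 shows that no modification can keep both properties and bound every wait by $(\pi/2-\epsilon)p$. The exact frontier under a constraint on the average wait remains open, as does the best imbalance for a prescribed $K$.

# Supplementary Material

## Appendix A: Proofs

For a matrix, $\|\cdot\|$ is the operator norm. We use three standard facts about a $p\times n$ matrix $X$ satisfying Condition 1 with $n=O(p)$.

* The ratio $\|X\|/p^{1/2}$ has bounded moments of every order, and it lies below a constant with probability tending to one.
* If $x$ is a row or column of $X$ and $Q$ is a fixed matrix with $\|Q\|\le1$, then $\mathrm{pr}(|x^\top Qx-\operatorname{tr}Q|>t)\le4\exp\{-c\min(t^2/p,t)\}$. This is the Hanson–Wright inequality (Rudelson & Vershynin, 2013). Likewise, $E\max_{ij}|(X^\top X-pI)_{ij}|=o(p)$.
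* A convex 1-Lipschitz function of $X$ differs from its median by more than $t$ with probability at most $4e^{-ct^2}$ (Talagrand, 1996). For normal entries, convexity is not needed.

### A·1. Proof for Proposition 1

Let $\zeta\sim\mathcal N(0,C)$ with $C$ feasible in (3), and let $f_i$ have normalized Hermite coefficients $\hat f_i(l)$. Mehler's formula states that
$$\operatorname{cov}\{f_i(\zeta_i),f_j(\zeta_j)\}=\sum_{l\ge1}\hat f_i(l)\hat f_j(l)C_{ij}^l. \tag{A1}$$
By the Schur product theorem, every entrywise power of $C$ is at most $KI$. Hence $\operatorname{var}\{\sum_if_i(\zeta_i)\}\le K\sum_i\operatorname{var}\{f_i(\zeta_i)\}$.

Whatever $C$ is chosen, $\zeta_i$ is standard normal given the past. The $J$ increments of a unit's score are therefore independent standard normal variables, independent of everything known at its arrival. So $T_i$ is a fair coin given that information.

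Let $g_i$ be a bounded function of the score of unit $i$ after a specified number of rounds, and let $c_i$ be fixed at its arrival. At any earlier round, the conditional mean of $g_i$ depends only on that unit's current score. Applying the variance inequality to each round and adding the orthogonal increments gives
$$E\Big\{\sum_ic_i(g_i-Eg_i)\Big\}^2\le K\sum_iE(c_i^2)\operatorname{var}(g_i). \tag{A2}$$
The proposition follows because $\hat\tau-\tau=N^{-1}\sum_iT_i\{y_i(1)+y_i(0)\}$. ∎

### A·2. Proof for Lemma 1

Take $\delta\le1/(2A)$ with $1/\delta$ an integer, and first fix $\sigma\in\{\delta,2\delta,\dots,1\}^n$. We build a feasible $C$ from a resolvent with a prescribed diagonal. All estimates are uniform in this fixed $\sigma$.

*Step 1: parameters.* Put $s_1=\|\sigma\|_1/p$, $s_2=\|\sigma\|_2^2/p$ and $c=(s_2^{1/2}-s_1)_++\delta$. With $\mathrm i$ the imaginary unit, define
$$r_j=(c/\sigma_j-\mathrm i\delta^2)^{-1},\quad \chi=\Big(1+\sum_jr_j/p\Big)^{-1},\quad z_j=\chi-1/r_j,\quad \kappa=|\chi|^2\sum_j|r_j|^2/p .$$
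Then $\operatorname{Im}r_j=\delta^2|r_j|^2$ and $\operatorname{Im}\chi=-\delta^2\kappa$. All the $z_j$ therefore have the same imaginary part $\eta=\delta^2(1-\kappa)$.

Since $c\ge\delta$, we have $(1-\delta^2)\sigma_j\le c\operatorname{Re}r_j\le c|r_j|\le\sigma_j$. It follows that
$$c/|\chi|\ge c+(1-\delta^2)s_1\ge s_2^{1/2}+\delta/2,\qquad \kappa\le A/(A^{1/2}+\delta/2)^2<1.$$
Thus $\eta$ is bounded away from zero.

*Step 2: the resolvent.* This step follows the argument of Marchenko & Pastur (1967). Let
$$R=\{X^\top X/p-\operatorname{diag}(z)\}^{-1},\qquad P=I-XRX^\top/p,\qquad \chi'=\operatorname{tr}(P)/p.$$
Then $\|R\|\le1/\eta$, $\|P\|=O_{\rm pr}(1)$ and $\operatorname{Im}\chi'\le0$. Write $x_j$ for column $j$ of $X$ and $\tilde x_a$ for row $a$. The Schur complement formula gives
$$R_{jj}(x_j^\top P^{(j)}x_j/p-z_j)=1,\qquad P_{aa}(1+\tilde x_a^\top R^{(a)}\tilde x_a/p)=1,$$
where a superscript means that the column or row has been deleted from $X$. These deletions preserve the norm bounds and change $P$ or $R$ by a matrix of rank at most one.

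Put $r_j'=(\chi'-z_j)^{-1}$, so that $|r_j'|\le1/\eta$. The Hanson–Wright inequality yields
$$\max_j|R_{jj}-r_j'|=o_{\rm pr}(1),\qquad 1/\chi'=1+\sum_jr_j'/p+o_{\rm pr}(1).$$
Taking imaginary parts in the second relation gives $|\chi'|^2\sum_j|r_j'|^2/p\le1+o_{\rm pr}(1)$. Subtracting the same relation from the definition of $1/\chi$ gives
$$(\chi'-\chi)\Big(1-\chi\chi'\sum_jr_jr_j'/p\Big)=o_{\rm pr}(1).$$
By the Cauchy–Schwarz inequality, the second factor has modulus at least $1-\kappa^{1/2}-o_{\rm pr}(1)$. Hence $\chi'-\chi$ and $\max_j|R_{jj}-r_j|$ tend to zero in probability.

*Step 3: a feasible matrix.* Let $H=X^\top X/p-\operatorname{diag}(\operatorname{Re}z)$, and set
$$Q=c^2\delta^{-2}\operatorname{Im}R=c^2\delta^{-2}\eta\,(H^2+\eta^2I)^{-1}.$$
By Step 2, $\max_j|Q_{jj}^{1/2}-\sigma_j|\le\delta^2+o_{\rm pr}(1)$, and
$$\operatorname{tr}(XQX^\top)=-p^2c^2\delta^{-2}\operatorname{Im}\chi'\le p^2\{c^2+o_{\rm pr}(1)\}.$$
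Let $C$ be the correlation matrix of $Q$. Its norm is at most the condition number of $Q$, and hence at most $1+\|H\|^2/\eta^2$. With probability tending to one, this is below a constant $K$.

For any correlation matrix $C$ and any vector $u$,
$$\|X\operatorname{diag}(u)C^{1/2}\|_F\le\|X\|\,\|u\|_2. \tag{A3}$$
Apply this with $u_j=Q_{jj}^{1/2}-\sigma_j$. With probability tending to one,
$$v_K(\sigma)\le(p^{1/2}\|\sigma\|_2-\|\sigma\|_1)_+^2+O(\delta p^2), \tag{A4}$$
where the implied constant does not depend on $\delta$.

*Step 4: uniformity.* With the maximum taken over feasible $C$,
$$K\|X\|_F^2-v_K(\sigma)=\max_C\|X(KI-\Lambda C\Lambda)^{1/2}\|_F^2 .$$
Both $\|X\|_F$ and the square root of this expression are convex and $K^{1/2}$-Lipschitz in $X$, with medians $O(p)$. Thus $v_K(\sigma)$ lies within $\delta p^2$ of a nonrandom number, except with probability $e^{-c'p^2}$ for some $c'>0$.

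After its constant is enlarged, (A4) therefore fails with probability at most $e^{-c'p^2}$. A union bound covers the $\delta^{-n}$ grid points, and (A3) extends (A4) to all of $[0,1]^n$. On the exceptional event, use $v_K(\sigma)\le\|X\|_F^2$. Choosing $\delta$ small completes the proof. ∎

### A·3. Proof for Theorem 1

With $a$ rounds left, the conditional mean of $T_i$ is $q_i=2\Phi(a^{-1/2}Z_i)-1$. By Gaussian integration by parts, its next increment is $\sigma_i\zeta_i+f_i(\zeta_i)$, where $f_i$ has only Hermite components of degree at least two. Also $\operatorname{var}(f_i)\le1$.

Write $\sum_iT_iX_i=\sum_r\Delta_r$, where $\Delta_r$ is the increment of $\sum_iq_iX_i$ in round $r$. These increments are orthogonal. By (A1), $f_i(\zeta_i)$ is uncorrelated with every $\zeta_j$, and $|\operatorname{cov}(f_i,f_j)|\le C_{ij}^2$. Since $\sum_{ij}C_{ij}^2\le KJm$,
$$E(\|\Delta_r\|^2\mid\text{past})\le v_K(\sigma)+p\sum_i\operatorname{var}(f_i)+KJm\max_{ij}|(X^\top X-pI)_{ij}| .$$
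The last term has expectation $o(p^2)$.

A full round contains $m$ units that have completed $j$ rounds, for each $j=0,\dots,J-1$. Such a unit has $Z_i\sim\mathcal N(0,j)$, and direct integration gives
$$E(\sigma_i)=\{2/(\pi J)\}^{1/2},\qquad E(\sigma_i^2)=(2/\pi)(J^2-j^2)^{-1/2}.$$
By (A2), $\|\sigma\|_1/m\to(2J/\pi)^{1/2}$ and $\|\sigma\|_2^2/m\to\lambda_J$ in mean square. The increments of each $q_i$ have total variance one, so $E\sum_i\operatorname{var}(f_i)=m(1-\lambda_J)$.

For any $\epsilon>0$ and all sufficiently large $K$, Lemma 1 now gives, uniformly over full rounds,
$$E\|\Delta_r\|^2/(mp)\le\{\lambda_J^{1/2}-(2\alpha/\pi)^{1/2}\}_+^2+1-\lambda_J+\epsilon+o(1).$$
There are at most $N/m$ full rounds. The remaining $O(J)$ rounds contribute $O(p^2)=o(Np)$. Finally, $\lambda_J$ is a Riemann sum for $(2/\pi)\int_0^1(1-x^2)^{-1/2}dx=1$, and it converges because the integrand is monotone. ∎

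### A·4. Proof for Lemma 2

In Steps 1–3, $X$ is normal. Let $S\succeq0$ be a $k\times k$ matrix with trace one. Let $\mathcal V$ be a set of $e^{O(p)}$ matrices of size $n\times k$, each with $V^\top V=S$. We first prove that
$$E\min_{V\in\mathcal V}\|XV\|_F\ge p^{1/2}-E\max_{V\in\mathcal V}\langle HS^{1/2},V\rangle-o(p^{1/2}). \tag{A5}$$

*Step 1: interpolation.* Let $\mathcal Y$ be a $\delta$-net of $\{Y\in\mathbb R^{p\times k}:Y^\top Y=S\}$ of size $e^{O(p)}$. Let $G$, $\Gamma_1$ and $\Gamma_2$ be further independent standard normal matrices, of sizes $p\times k$, $n\times k$ and $n^2\times k^2$. Put $s=p^{3/8}$ and fix $\theta>0$. Define
$$\mathcal E_t(V,Y)=t^{1/2}\langle Y,XV\rangle+(1-t)^{1/2}\{\langle Y,GS^{1/2}\rangle+\langle V,HS^{1/2}\rangle\},$$
$$h(V)=s\sum_{l=1}^2\langle\Gamma_lx_l,V^{\otimes l}\rangle,\qquad F(t)=\log\sum_{V\in\mathcal V}\frac{e^{h(V)}}{\sum_{Y\in\mathcal Y}\exp\{\theta p^{1/2}\mathcal E_t(V,Y)\}} .$$
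Here $x_l$ is a $k^l\times k^l$ parameter whose entries lie within $1/(4k^2)$ of those of the identity. In particular, $x_l$ has a bounded inverse. We have
$$EF(t)=-\theta p^{1/2}E\min_V\max_Y\mathcal E_t+O(p), \tag{A6}$$
with an error bound that does not depend on $\theta$.

Give $(V,Y)$ the probability $-(\theta p^{1/2})^{-1}\partial F/\partial\mathcal E_t(V,Y)$. Let $[\,\cdot\,]$ denote the average over independent draws $(V^j,Y^j)$ from this law, and put $R_{jj'}=(V^j)^\top V^{j'}$ and $Q_{jj'}=(Y^j)^\top Y^{j'}$.

The covariance of $\mathcal E_t$ at two points has $t$-derivative $\langle S-R_{12},S-Q_{12}\rangle-\|S\|_F^2$. The Hessian of $F$ in the values of $\mathcal E_t$ has entries summing to zero. It equals $-\theta^2p$ times the product law, plus terms supported on $V^1=V^2$, where $S-R_{12}=0$. Gaussian integration by parts therefore gives
$$\frac{d}{dt}EF(t)=-\frac{\theta^2p}2E[\langle S-R_{12},S-Q_{12}\rangle]\le\theta^2p\,E[\|R_{12}-R_{12}^\top\|_F]. \tag{A7}$$
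For the inequality, note that the symmetric part of $S-R_{12}$ is $(V^1-V^2)^\top(V^1-V^2)/2\succeq0$, and likewise for $S-Q_{12}$. Only the antisymmetric parts can contribute with the wrong sign.

*Step 2: symmetry of $R_{12}$.* Such symmetry was first obtained by Panchenko (2018), and the perturbation argument follows Panchenko (2013, Ch. 3). In this step, error terms are averaged in absolute value over $(x_1,x_2)$ and are uniform in $t$.

Let $x$ be entry $(a,b)$ of $x_l$. Let $\xi(V)$ be the inner product of column $a$ of $\Gamma_l$ with column $b$ of $V^{\otimes l}$. Then
$$\partial_xF=s[\xi],\qquad \partial_x^2F=s^2[(\xi-[\xi])^2].$$
Integration by parts gives $E[\xi]=O(s)$, so $\int E[(\xi-[\xi])^2]\,dx=O(1)$.

Gaussian concentration gives $E|F-EF|=O(p^{1/2})$. Since $F$ is convex in $x$, comparison with difference quotients of step $y$ gives
$$\int E|\partial_xF-E\partial_xF|\,dx=O(ys^2+p^{1/2}/y).$$
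Taking $y=p^{-1/8}$, we conclude that $E[|\xi-E[\xi]|]=O(p^{1/4})=o(s)$.

For a bounded function $f=f(V^1,V^2)$, integration by parts in $\Gamma_l$ gives
$$E[f\xi(V^1)]=s\sum_c(x_l)_{ac}\,E[f\,(R_{11}^{\otimes l}+R_{12}^{\otimes l}-2R_{13}^{\otimes l})_{bc}].$$
Subtract $E[f]$ times the same identity for $f=1$, use $R_{11}=S$, and invert $x_l$. For every fixed homogeneous polynomial $P$ of degree one or two, this yields
$$2E[fP(R_{13})]=E[fP(R_{12})]+E[f]\,E[P(R_{12})]+o(1). \tag{A8}$$

Let $a_{jj'}$ be a fixed entry of $R_{jj'}-R_{jj'}^\top$, so that $a_{j'j}=-a_{jj'}$. Put $m_r=E[a_{12}^r]$, and note that $m_1=0$. By (A8), up to $o(1)$,
$$E[a_{12}a_{13}]=m_2/2,\qquad E[a_{12}^3a_{13}]=m_4/2,\qquad E[a_{12}^2a_{13}^2]=(m_4+m_2^2)/2 .$$
The first identity gives $E[(a_{12}+a_{23}+a_{31})^2]=o(1)$. Since the $a_{jj'}$ are bounded,
$$m_4=E[(a_{13}-a_{12})^4]+o(1)=2m_4-4m_4+3(m_4+m_2^2)+o(1).$$
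Hence $m_2=o(1)$, and the right-hand side of (A7) is $o(p)$.

By (A6), $E\min\max\mathcal E_1\ge E\min\max\mathcal E_0-O(p^{1/2}/\theta)-o(p^{1/2})$. At $t=1$, we have $\max_Y\mathcal E_1\le\|XV\|_F$. At $t=0$, choosing $Y$ near $G(G^\top G)^{-1/2}S^{1/2}$ shows that
$$E\max_Y\langle Y,GS^{1/2}\rangle\ge\{1-O(\delta)-o(1)\}p^{1/2}.$$
Letting $\theta\to\infty$ and then $\delta\to0$ proves (A5).

*Step 3: general sets.* Write each $U\in\mathcal U$ as $O(U^\top U)^{1/2}$ with $O^\top O=I$. Replace $O$ and $(U^\top U/p)^{1/2}$ by points of $\delta$-nets, the latter consisting of nonzero positive semidefinite matrices. This moves $U$ by $O(\delta p^{1/2})$ in Frobenius norm. It produces a bounded number of classes, each of size $e^{O(p)}$ and with a common Gram matrix.

By (A5), after rescaling, the maximum of $p^{1/2}\|U\|_F-\|XU\|_F$ over a class has mean at most $\omega+O(\delta p)+o(p)$. Its standard deviation is $O(p^{1/2})$. Since $\delta$ is arbitrary,
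$$Z=\sup_{U\in\mathcal U}(p^{1/2}\|U\|_F-\|XU\|_F-\omega)_+$$
has mean $o(p)$. The supremum in the lemma is at most $O(p)Z$, which proves the normal case.

*Step 4: bounded entries.* We use Lindeberg's method (Chatterjee, 2006). Replace $\mathcal U$ by a $\delta p^{1/2}$-net of size $e^{O(p)}$, at a cost of $O(\delta p^2)$. Let
$$F=\log\sum_U\exp\big(\theta p^{-1}\{(p^{1/2}\|U\|_F-\omega)_+^2-\|XU\|_F^2\}\big).$$
Then $pF/\theta$ is within $O(p^2/\theta)$ of the supremum.

Let $\varrho(U)$ be the norm of row $a$ of $XU$, and let $[\,\cdot\,]$ now average over $U$ with weights proportional to the summands. The third derivative of $F$ in an entry $x$ of row $a$ is $O([\varrho^3]/p^3+[\varrho]/p^2)$.

Row $a$ enters the weights only through a decreasing function of $\varrho$. Removing that factor can therefore only increase $[\varrho]$ and $[\varrho^3]$, and it makes the weights independent of the row. Averaging over the other entries bounds the third derivative by $O\{p^{-3/2}(1+|x|^3)\}$.

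Replacing the $O(p^2)$ entries one at a time by normal ones thus changes $EF$ by $O(p^{1/2})$. Let $p\to\infty$, then $\theta\to\infty$, then $\delta\to0$. ∎

### A·5. Proof for Lemma 3

*Step 1: martingale increments.* Divide the arrivals into batches of size $m$. For a unit $i\le n$ in batch $r_0$, set $u_{ir}=0$ for $r<r_0$, and
$$u_{ir_0}=E(T_i\mid\mathcal F_{r_0m})-b_i,\qquad u_{ir}=E(T_i\mid\mathcal F_{rm})-E(T_i\mid\mathcal F_{(r-1)m})\quad(r>r_0).$$
The deadline gives $u_{ir}=0$ for $r>r_0+J$. Since $E(u_{ir_0}\mid\mathcal F_{i-1},X_i)=0$, the vectors $\sum_iu_{ir}X_i$ are martingale differences in $r$. Their sum is $W$.

*Step 2: a tree of futures.* Take a tree of depth $L+J$ in which every non-leaf node has $d$ children. A node $x$ at depth $r$ has weight $w_x=d^{-r}$ and carries a record of the trial up to time $rm$. Its children carry conditionally independent continuations of that record.

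Each node at depth $1,\dots,L$ introduces $m$ new units. From now on $i$ ranges over all these units, and $o(i)$ is the node that introduces unit $i$. A node's new covariates are independent of everything generated before it. The matrix $X$ of all these covariates therefore satisfies Condition 1 and has $O(p)$ columns.

Let $u_{ix}$ be the increment of unit $i$ in the last batch of the record at $x$, or zero if the unit does not occur in that record. Put $U_{ix}=w_x^{1/2}u_{ix}$, with one column for each non-root node. The number of columns does not depend on $p$. Each path from the root has the law of the original trial, so
$$E\|XU\|_F^2=E\|W\|^2,\qquad E\|U\|_F^2=\sum_{j\le n}E(T_j-b_j)^2\ge n-\sum_{j\le n}E|b_j|. \tag{A9}$$

*Step 3: a nonrandom set containing $U$.* For unit $i$, consider the downward paths $x_0=o(i),x_1,\dots,x_J$, and write $u_j=u_{ix_j}$. For $j\ge1$, let $\bar u_j$ be the average of $u_{ix}$ over $x_j$ and its siblings. Let $\mathbb A$ denote averaging over the $d^J$ paths and then summing over $i$ with weights $w_{o(i)}$. Thus $\mathbb A1=n$.

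Let $\mathcal U$ consist of all matrices $(w_x^{1/2}u_{ix})$ with $|u_{ix}|\le2$ that vanish off these paths and satisfy:

(a) for each $i$ there is a number $c_i$ such that $|c_i+\sum_{j=1}^Ju_j|\le1$ on every path;

(b) $\mathbb A\sum_{j=1}^J\bar u_j^2\le nd^{-1/2}$.

Our matrix $U$ satisfies (a), with $c_i$ the conditional mean of $T_i$ at $o(i)$. Sibling increments are conditionally independent and centred, so $E\,\mathbb A\sum_j\bar u_j^2\le n/d$. By Markov's inequality, $\mathrm{pr}(U\notin\mathcal U)\le d^{-1/2}$.

*Step 4: the Gaussian width.* Given $\|\Theta\|_F=1$, write $(H\Theta)_{ix}=w_x^{1/2}g_{ix}$ and $g_j=g_{ix_j}$. Then
$$\langle H\Theta,U\rangle=\mathbb A\sum_{j=0}^Jg_ju_j .$$
The variance of $g_{ix}$ does not depend on $i$, and $\sum_xw_xE(g_{ix}^2)=1$. For each $j$, a node occurs as $x_j$ for at most $m$ units. Hence
$$E\,\mathbb Ag_j^2\le m\qquad(j=0,\dots,J). \tag{A10}$$
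The term $j=0$ therefore contributes at most $2(nm)^{1/2}$ to the expected supremum.

For $j\ge1$, let $\tilde g_j=g_j-\bar g_j$. These are martingale differences along a uniformly chosen path. With all sums starting at one,
$$\mathbb A\sum_jg_ju_j=\mathbb A\Big(\sum_j\tilde g_j\Big)\Big(c_i+\sum_ju_j\Big)+\mathbb A\sum_j\Big(g_j-\sum_{j'<j}\tilde g_{j'}\Big)\bar u_j .$$
By (a), the first term on the right is at most $\mathbb A|\sum_j\tilde g_j|$. On each fixed path, $\sum_j\tilde g_j$ is a centred normal variable. The Cauchy–Schwarz inequality, orthogonality and (A10) give
$$E\,\mathbb A\Big|\sum_j\tilde g_j\Big|\le\Big(\frac{2n}\pi\,E\,\mathbb A\sum_j\tilde g_j^2\Big)^{1/2}\le\Big(\frac{2nD}\pi\Big)^{1/2}.$$
By (b) and (A10), the supremum of the second term has mean at most $(2JnD)^{1/2}d^{-1/4}$. Lemma 2 therefore applies with
$$\omega=(nD)^{1/2}\{(2/\pi)^{1/2}+2J^{-1/2}+(2J)^{1/2}d^{-1/4}\}.$$

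*Step 5: conclusion.* Since $0\in\mathcal U$, the supremum in Lemma 2 is nonnegative. Hence
$$E\{1_{U\in\mathcal U}\,(p^{1/2}\|U\|_F-\omega)_+^2\}\le E\|W\|^2+o(p^2).$$
We always have $\|U\|_F^2\le4n(J+1)$, so Minkowski's inequality gives
$$(pE\|U\|_F^2)^{1/2}\le(E\|W\|^2)^{1/2}+\omega+2\{pn(J+1)\}^{1/2}d^{-1/4}+o(p).$$
Use (A9), and let $d\to\infty$ after $p\to\infty$.

For normal covariates, the projection of $X$ on a fixed hyperplane is a standard normal matrix with $p-1$ rows, and the same proof applies. ∎

### A·6. Proof for Theorem 2

The upper bound follows from Proposition 1 and Theorem 1. When $\alpha=0$, independent coins suffice.

For the lower bound, fix $\alpha'>\alpha$ and integers $L\ge J$. Put $m=\lceil\alpha'p/J\rceil$ and $n=Lm$, and enlarge the delay to $D=Jm$. Cut the arrivals into $l_*=\lfloor N/(n+D)\rfloor$ blocks of length $n+D$, followed by a remainder. Let $W_l$ be the sum of $(T_i-b_i)X_i$ over the first $n$ units of block $l$. It is known at the end of that block, so the $W_l$ are martingale differences.

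The corresponding sums over the last $D$ units of the blocks are mutually orthogonal, because $n\ge D$. Each has second moment $O(p^2)$, with a constant that does not depend on $J$ or $L$. The remainder has second moment $o(Np)$. Thus, for any design with delay $D$,
$$E\Big\|\sum_{i\le N}(T_i-b_i)X_i-\sum_{l\le l_*}W_l\Big\|^2\le\{O(J/L)+o(1)\}Np. \tag{A11}$$

If $B=0$, apply Lemma 3 to each block, conditionally on the record at its start. This gives
$$\liminf\{E(M)/p\}^{1/2}\ge\Big(\frac L{L+J}\Big)^{1/2}\Big\{1-\Big(\frac{2\alpha'}\pi\Big)^{1/2}-2\Big(\frac{\alpha'}J\Big)^{1/2}\Big\}_+-O\{(J/L)^{1/2}\}.$$
Let $L\to\infty$, then $J\to\infty$, then $\alpha'\downarrow\alpha$. ∎

### A·7. Proof for Theorem 3

Write $\ell=\log(N/p)$. For part (i), we may pass to a subsequence on which $\beta\le1$, so that $B=o(N)$.

*Step 1: the predictable part.* Let $j=\lceil(Np)^{1/2}/\ell\rceil$. Let $Y$ be the maximum of $\|\sum_ia_iX_i\|$ over $a\in[-1,1]^N$ with $\|a\|_1\le j$. This set has at most $(2eN/j)^j$ extreme points, each of Euclidean norm $j^{1/2}$. Gaussian concentration gives
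$$EY\le(jp)^{1/2}+j\{2\log(2eN/j)\}^{1/2}=\{1+o(1)\}j\ell^{1/2},\qquad E(Y-EY-j)_+\le e^{-j/2}.$$
We have $\|\sum_ib_iX_i\|\le Y(1+\sum_i|b_i|/j)$ and $\sum_i|b_i|\le N$. Therefore
$$E\Big\|\sum_ib_iX_i\Big\|\le EY+\frac{(EY+j)B}j+\frac{Ne^{-j/2}}j\le\{\beta+o(1)\}(Np)^{1/2}. \tag{A12}$$

*Step 2: the martingale part.* Since (A12) controls a first moment, we need a lower bound for $E\|\sum_lW_l\|$, with the blocks of Appendix A·6. Put $\xi_l=W_l/(np)^{1/2}$ and $V_l=\xi_1+\dots+\xi_l$. The third moments of $\|\xi_l\|$ are uniformly bounded.

Fix $\delta\in(0,1)$. Call block $l$ good if the conditional mean of $\sum|b_i|$ over the block, given the record at its start, is at most $\delta n$. Let $\pi_l$ be the probability that it is not good. Then $\sum_l\pi_l\le B/(\delta n)=o(l_*)$.

On a good block, apply Lemma 3 conditionally, with a hyperplane orthogonal to $V_{l-1}$. For large $p$, the projection of $\xi_l$ has conditional second moment at least
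$$v=\{(1-\delta)^{1/2}-(2\alpha'/\pi)^{1/2}-2(\alpha'/J)^{1/2}-\delta\}_+^2 .$$

Let $\Psi(x)=(\delta l_*+\|x\|^2)^{1/2}$ and $\psi_l=E\Psi(V_l)$, which is nondecreasing in $l$ by convexity. The Hessian of $\Psi$ is at least $1/\Psi(x)$ times the projection orthogonal to $x$. Its third directional derivatives are $O\{1/(\delta l_*)\}$. Taylor's formula and Jensen's inequality give
$$\psi_l-\psi_{l-1}\ge\frac v{2\psi_{l-1}}-e_l,\qquad 0\le e_l=O(\pi_ll_*^{-1/2}+l_*^{-1}).$$
Multiply by $2\psi_{l-1}$ and sum, to obtain $\psi_{l_*}^2\ge vl_*-\psi_{l_*}\,o(l_*^{1/2})$. Since $\|x\|\ge\Psi(x)-(\delta l_*)^{1/2}$,
$$E\Big\|\sum_lW_l\Big\|\ge\{v^{1/2}-\delta^{1/2}-o(1)\}(l_*np)^{1/2}. \tag{A13}$$

Now $\mu(Np)^{1/2}\ge E\|\sum_iT_iX_i\|$. Combine (A11)–(A13), and let $\delta\to0$, $L\to\infty$, $J\to\infty$ and $\alpha'\downarrow\alpha$, in that order. This proves (i).

*Step 3: attaining the bound.* Fix $\delta\in(0,1)$ and reserve the last $\lceil\delta N\rceil$ units. Assign the earlier units by overlapping randomization, or by independent coins if $\alpha=0$. By Theorem 1, we can arrange that their signed sum $V$ satisfies $E\|V\|^2\le\{\rho(\alpha)+\delta\}^2Np$ for large $p$. Burkholder's inequality over the rounds gives $E\|V\|^4=O(N^2p^2)$.

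For a reserved unit, let $g_i$ be the coordinate of $X_i$ in the direction of $V$. Put $\theta=\{(1-\delta)\ell\}^{1/2}$. Force $T_i=-\operatorname{sign}(g_i)$ if $|g_i|>\theta$ and the sum of $|g_j|$ over previously forced units is below $\gamma\|V\|$. Otherwise toss a fair coin.

At most $1+\gamma\|V\|/\theta$ units are forced, and all other units have $b_i=0$. Hence
$$\limsup\beta\le\gamma\{\rho(\alpha)+\delta\}(1-\delta)^{-1/2}.$$

Let $F$ be the final sum of $|g_i|$ over forced units. The number of reserved units with $|g_i|>\theta$ is binomial, with mean of order $(Np)^{1/2}(N/p)^{\delta/2}/\theta$. Thus $F\ge\gamma\|V\|$ with probability tending to one. Also $F\le\gamma\|V\|+\max_i|g_i|$. With the fourth-moment bound, this gives $E(F-\gamma\|V\|)^2=o(Np)$.

The remaining contributions of the reserved units are their coin-tossed components along $V$ and all their components orthogonal to $V$. The latter are independent of the assignments. Together they have second moment at most $\lceil\delta N\rceil p$. Therefore
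$$\limsup\mu\le(1-\gamma)\{\rho(\alpha)+\delta\}+\delta^{1/2}.$$
Taking $\delta$ small proves (ii). ∎

### A·8. Proof for Theorem 4

Condition on the record at the start of a group. Let $X$ be the group's covariate matrix, $T$ its assignment vector and $b$ its vector of predictabilities. Let $\Pi$ be the projection on a fixed hyperplane through the origin.

For a fixed sign vector $t$, we have $\|\Pi Xt\|^2/m\sim\chi^2_{p-1}$. For $0<\nu'<1$, Chernoff's bound gives
$$\mathrm{pr}(\|\Pi Xt\|^2\le\nu'mp)\le\exp\{-p(\nu'-1-\log\nu')/2+o(p)\}.$$
In case (i), $T$ is one of $2^m$ vectors, and we set $\gamma=\alpha\log2$. In case (ii), Markov's inequality shows that $T$ is among the first $\lceil pe^{\gamma p}\rceil$ candidates with probability at least $1-1/p$. These candidates are independent of $X$.

In either case, a union bound shows that for every $\nu'<\nu(\gamma)$, we have $\|\Pi XT\|^2\ge\nu'mp$ with conditional probability $1-o(1)$.

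Also $\|Xb\|\le\|X\|(\sum_i|b_i|)^{1/2}$. If the conditional mean of $\sum_i|b_i|$ is at most $\delta m$, then $W=X(T-b)$ satisfies
$$E(\|\Pi W\|\mid\text{past})\ge\{(\nu')^{1/2}-O(\delta^{1/2})-o(1)\}(mp)^{1/2}.$$

The group sums $W$ are martingale differences, and an incomplete last group is negligible. Steps 1 and 2 of Appendix A·7 therefore apply with groups in place of blocks and with this bound in place of Lemma 3. They give $\liminf(\mu+\beta)\ge(\nu')^{1/2}$. Let $\nu'\uparrow\nu(\gamma)$. The last assertion follows because $\nu(\gamma)\to1$ as $\gamma\downarrow0$. ∎
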